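# Sharp $L^p$ and Uniform Rates for the Bayesian Approach to Non-Diagonal Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

**Linear Inverse Problems** with Gaussian prior and Gaussian noise have a Gaussian posterior. When the forward operator and the two covariances share no eigenbasis, the theory of [1, 2] and its successors bounds the error in Hilbert norms. Passing from there to the uniform norm by Sobolev embedding costs $d/2$ derivatives.

**Aim:** To find the exact order of the error in the **non-diagonal case** in $L^p$-based norms, $1\le p\le\infty$, including the uniform norm.

We consider mildly ill-posed problems on the $d$-dimensional torus, with a Sobolev-type prior whose scale is tuned to the regularity of the truth.

- Suppose that the normalized information operator and its inverse have some polynomial off-diagonal decay, however slow, as wavelet matrices on a Besov space. We prove matching upper and lower bounds for the error, in an explicit range of regularities. Below saturation the rate is minimax, including the logarithm for $p=\infty$ (Theorem 1).
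- If the information operator has such decay on a Hölder space, then its invertibility there is necessary and sufficient for the bias bound at saturation (Theorem 2).
- Decay cannot be replaced by norm equivalences, even in all Besov spaces at once. For $p\ge2$, the loss caused by the Sobolev embedding then occurs, up to an arbitrarily small power (Theorem 3).

The results apply to elliptic pseudodifferential problems, and to an elliptic PDE with coefficients of limited smoothness and spatially varying noise.

## PROBLEM SET-UP - GENERAL CASE

We seek a function $u$ on $\mathbb T^d$ from $\mathcal A^{-\ell}u+n^{-1/2}\xi$, where $\xi\sim\mathcal N(0,C_1)$. With $K=C_1^{-1/2}\mathcal A^{-\ell}$, the whitened problem is

$$y=Ku+n^{-1/2}\zeta,\tag{IP}$$

where $\zeta$ is white noise on a Hilbert space. This factorization of $K$ plays no role in the proofs.

- **Likelihood:** $y|u\sim\mathcal N(Ku,n^{-1}I)$.
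- **Prior:** $u\sim\mathcal N(0,\tau^2C_0)$.
- **Posterior:** put $\lambda=1/(n\tau^2)$ and $Q=C_0^{1/2}K^*KC_0^{1/2}$. For data $y_n$ generated by (IP) with $u=u^\dagger$, the posterior is $\mathcal N(m_n,C)$, where

$$m_n=C_0^{1/2}(Q+\lambda)^{-1}C_0^{1/2}K^*y_n,\qquad C=n^{-1}C_0^{1/2}(Q+\lambda)^{-1}C_0^{1/2}.\tag{PM}$$

Let $\{\psi_\mu\}$ be the periodized Meyer wavelet basis. The function $\psi_\mu$ has level $|\mu|\ge0$ and centre $x_\mu$, and

$$\#\{\mu:|\mu|=j\}\asymp2^{jd},\qquad \#\{\mu:|\mu|=j,\ \operatorname{dist}(x_\mu,x)\le R\}\lesssim(1+2^jR)^d.\tag{W}$$

We identify functions with coefficient sequences and operators with matrices. Writing $u_{(j)}$ for the coefficients of level $j$, the Besov norms are

$$\|u\|_{B^\sigma_{p,q}}=\big\|\big(2^{j(\sigma+d/2-d/p)}\|u_{(j)}\|_{\ell^p}\big)_{j\ge0}\big\|_{\ell^q},\qquad 1\le p,q\le\infty .$$

Put $B^\sigma_p=B^\sigma_{p,p}$. Then $H^\sigma=B^\sigma_2$ is the Sobolev space and $\mathcal C^\sigma=B^\sigma_\infty$ is the Hölder–Zygmund space. We assume throughout:

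- **(A0)** For some $s>d/2$, the operator $C_0^{1/2}:B^\sigma_{p,q}\to B^{\sigma+s}_{p,q}$ is an isomorphism for all $\sigma,p,q$. An example is $C_0=(I-\Delta)^{-s}$.
- **(A1)** $\|Ku\|\asymp\|u\|_{H^{-a}}$ on $H^{-a}$, for some real $a$ with $k:=s+a>0$.

The error is measured in any norm $\|\cdot\|_{r,p}$ with

$$\|u\|_{B^r_{p,\infty}}\lesssim\|u\|_{r,p}\lesssim\|u\|_{B^r_{p,1}}.$$

This covers $L^p$, $W^{r,p}$, $H^r$ and the uniform norm. The risk is

$$\mathcal R=\sup_{\|u^\dagger\|_{B^\gamma_{p,\infty}}\le1}\big(\mathbb E\|m_n-u^\dagger\|_{r,p}^2\big)^{1/2}.$$

We define $\overline{\mathcal R}$ in the same way, with a posterior draw in place of $m_n$. By Markov's inequality, $\overline{\mathcal R}$ is a posterior contraction rate.

With $r_*=r+a+d/2$, we restrict the parameters by

$$\gamma>r,\qquad \gamma+a>d\,(1/p-1/2)_+,\qquad r_*<2k,\qquad r_*\ne0.\tag{R}$$

The second condition puts $u^\dagger$ in the domain $H^{-a}$ of $K$. The third gives $m_n-\mathbb Em_n$ a finite norm.

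**Observation:** The theorems use no property of the basis beyond (W), (A0) and (A1). They therefore also hold in the setting of [1], where $C_0$ is a power of the Dirichlet Laplacian on $(0,1)$. There one uses odd $2$-periodic extensions and the odd parts of the Meyer wavelets. In the notation of [1], $s=\frac12+\alpha$, $a=2\ell-\beta$ and $k=2\Delta$. The norms of the non-diagonal theorem of [1] correspond to $p=2$ and $r=\theta k$, $\theta\in[0,1]$.

## PROBLEM SET-UP - LOCAL CASE

Let $N\psi_\mu=2^{|\mu|}\psi_\mu$. The *normalized information operator* is

$$G=N^kQN^k.$$

By (A0) and (A1), it is symmetric and $g^{-1}\le G\le g$ on $\ell^2$ for some $g>1$. Define

$$\omega(\mu,\nu)=2^{||\mu|-|\nu||}\big(1+2^{\min(|\mu|,|\nu|)}\operatorname{dist}(x_\mu,x_\nu)\big).$$

This weight is symmetric, and $\omega(\mu,\nu)\le\omega(\mu,\mu')\,\omega(\mu',\nu)$.

We call a matrix $M$ *local* from $X$ to $X'$ if $\big(|M_{\mu\nu}|\,\omega(\mu,\nu)^\varepsilon\big)$ is bounded from $X$ to $X'$ for some $\varepsilon>0$. Sums and products of local matrices are local. For $p\in[1,\infty]$ and $t\in\mathbb R$, our hypothesis is:

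- **(A2)** If $p\neq2$, then $G$ and $G^{-1}$ are local on $B^t_p$. If $p=2$, they are bounded on $H^t$.

No commutativity is assumed, and $G$ need not be close to a diagonal matrix.

We express the prior scale through the length $h=\lambda^{1/(2k)}$. For $h\le1$ put

$$\Sigma(h)=\begin{cases}h^{-r_*},&r_*>0,\ p<\infty,\\ h^{-r_*}\sqrt{\log(e/h)},&r_*>0,\ p=\infty,\\ 1,&r_*<0.\end{cases}$$

Implied constants never depend on $n$ or $\tau$.

## POSTERIOR CONSISTENCY - LOCAL CASE

- **Theorem 1:** Assume (A0), (A1), (R), and (A2) for the pair $(p,t)$. Suppose that either

  i) $t-a<r<\gamma<t+2s+a$, or

  ii) $r<t-a$ and $\gamma>t+2s+a$.

  Let $b=\min(\gamma-r,2k)$. Then $\mathcal R\gtrsim1$ for $h>1$, while for all $n\ge1$ and $h\le1$
  $$\mathcal R\asymp h^b+n^{-1/2}\,\Sigma(h).$$
  If $r<s-d/2$, the same holds for $\overline{\mathcal R}$.

  Let $L_n=\log n$ if $p=\infty$, and $L_n=1$ otherwise. For $n\ge2$,
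  $$\inf_\tau\mathcal R\asymp\varepsilon_n:=\begin{cases}(L_n/n)^{b/(2b+2r_*)},&r_*>0,\\ n^{-1/2},&r_*<0,\end{cases}$$
  and this order is attained at $\tau_n=n^{-1/2}\varepsilon_n^{-k/b}$. In case i), every estimator has risk $\gtrsim\varepsilon_n$ over the same ball.

**Observation:** Take $p=\infty$, $r=0$ and $a\geq0$ in case i). For a truth in $\mathcal C^\gamma$, both the posterior and its mean converge in the uniform norm at the minimax rate

$$(\log n/n)^{\gamma/(2\gamma+2a+d)}.$$

Case ii) is saturation. If (A2) holds for every $t$, the two cases cover all parameters in (R) except $\gamma-r=2k$.

- **Theorem 2:** Assume (A0) and (A1), and let $G$ be local on $\mathcal C^t$. The following are equivalent.

  a) The matrix $G^{-1}$ is bounded on $\mathcal C^t$.

  b) (A2) holds for $(\infty,t)$.

  c) For all $\lambda\le1$ and $u^\dagger\in\mathcal C^{t+2s+a}\cap H^{-a}$,
  $$\|\mathbb Em_n-u^\dagger\|_{\mathcal C^{t-a}}\lesssim\lambda\,\|u^\dagger\|_{\mathcal C^{t+2s+a}}.$$

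The diagonal $L^2$ rates are due to Knapik, van der Vaart and van Zanten [3]. The non-diagonal rates of [2] lose an arbitrarily small power of $n$, require $\gamma\ge s$, and saturate at $\gamma=2s+a$. Mathé [4] removed the first two restrictions under (A1), and the third under a lifted link condition. Further non-diagonal rates in $L^2$ and Sobolev norms are in [5–8]. We include $p=2$ so that Theorem 1 can be compared with this theory, and we do not claim that case as new.

Uniform and $L^p$ rates are known for direct problems [9–11]. The closest result of this kind is that of Hou and Li [12], who treat kernel ridge regression over Hölder classes by localized kernel bounds. We know of no earlier minimax rates with $p\ne2$ for a Gaussian prior that does not commute with a smoothing forward operator.

## POSTERIOR CONSISTENCY - NON-LOCAL CASE

- **Theorem 3:** Assume (A0) and (R). Let $2\le p\le\infty$ and $\delta_p=d/2-d/p$.

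  i) If $K$ satisfies (A1) and $-a<r+\delta_p<\gamma<2s+a$, then for $h\le1$
  $$\mathcal R\lesssim h^{\gamma-r-\delta_p}+n^{-1/2}\Sigma(h).$$

  ii) For every $a>-s$ and $\eta>0$ there is a $K$ satisfying (A1) with the following properties. Both $K$ and $K^*$ are isomorphisms $B^\sigma_{p',q}\to B^{\sigma+a}_{p',q}$ for all $\sigma,p',q$, and $G^{\pm1}$ are bounded on all these spaces. Nevertheless, $\mathcal R\gtrsim1$ for $h>1$, and for $h\le1$
  $$\mathcal R\gtrsim h^{\gamma-r-\delta_p+\eta}+n^{-1/2}\Sigma(h).$$

**Observation:** Take $p=\infty$, $r=0$, $a\ge0$ and $\eta$ small in ii). The rate is then polynomially slower than minimax for every choice of $\tau$. If $\gamma<d/2$, the risk does not even tend to zero. So Theorem 1 cannot be derived from norm equivalences of the kind assumed in the Hilbert space theory.

## PROOFS - THE UNIFORM INVERSE

Put $v^\dagger=C_0^{-1/2}u^\dagger$, $\rho=r-s$ and $\sigma=\gamma-s$. By (A0), we may measure $v^\dagger$ in $B^\sigma_{p,\infty}$, and the transformed error in a norm between $B^\rho_{p,\infty}$ and $B^\rho_{p,1}$.

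Let $z_\mu=h2^{|\mu|}$, also written $z_j$ when $|\mu|=j$. Let $U$ and $V$ be the diagonal matrices with entries

$$U_\mu=(1+z_\mu^{2k})^{-1/2},\qquad V_\mu=z_\mu^kU_\mu,$$

so that $U^2+V^2=I$. With $F=G-I$ and $F'=G^{-1}-I$, define

$$T=UGU+V^2=I+UFU,\qquad S=UG^{-1}U+V^2=I+UF'U.$$

Both lie between $g^{-1}$ and $g$ on $\ell^2$. Since $Q+\lambda=\lambda V^{-1}TV^{-1}$,

$$\Gamma_h:=\lambda(Q+\lambda)^{-1}=VT^{-1}V=V^2+UV\,M_h\,UV,\qquad M_h=-F+FUT^{-1}UF.\tag{1}$$

The bias is $u^\dagger-\mathbb Em_n=C_0^{1/2}\Gamma_hv^\dagger$. For $v^\dagger\in\ell^2$ this follows from (PM). It extends to $v^\dagger\in H^{-k}$ by continuity, using the last expression for $\Gamma_h$ in (1).

- **Proposition 4:** If $G$ and $G^{-1}$ are local on $X=B^t_p$, then $T^{-1}$ and $M_h$ are bounded on $X$, uniformly in $h\in(0,1]$.

Wiener's lemma does not apply to $T$ directly, because almost diagonal wavelet matrices do not form an inverse-closed algebra (Lemarié and Tchamitchian; see [13]). The new point is that $ST-I$ is concentrated near the single scale $h$, where a subadditive weight is available. Steps 2 and 3 then follow Brandenburg's argument [14], as used for matrix algebras in [15, 16].

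**Proof.** Let $\bar z_\mu=\max(z_\mu,1/z_\mu)$, and set

$$\Omega(\mu,\mu)=1,\qquad \Omega(\mu,\nu)=\bar z_\mu+\bar z_\nu+h^{-1}\operatorname{dist}(x_\mu,x_\nu)\quad(\mu\ne\nu).$$

Write $[M]_\delta$ for the norm on $X$ of the matrix $\big(|M_{\mu\nu}|\,\Omega(\mu,\nu)^\delta\big)$. Since $\Omega$ satisfies the triangle inequality, for $0<\delta\le1$ we have

$$[MM']_\delta\le[M]_\delta[M']_0+[M]_0[M']_\delta,\qquad [M]_0\le[M]_\delta.\tag{2}$$

Fix $\delta=\min(1,k,\varepsilon)$, where $\varepsilon$ is a locality exponent for both $G$ and $G^{-1}$. All constants below are independent of $h$.

*Step 1: $[ST]_\delta\le C$.* From $F+F'+F'F=0$ and $U^2=I-V^2$ we get

$$ST=I-(UF'V)(VFU).\tag{3}$$

Given $\mu,\nu$, put $P=\max(1,z_\mu)\max(1,1/z_\nu)$. Then $U_\mu V_\nu\le P^{-k}$. Each of $z_\mu^{\pm1}$ and $z_\nu^{\pm1}$ is at most $2^{||\mu|-|\nu||}P$. Also

$$h^{-1}=2^{\min(|\mu|,|\nu|)}/\min(z_\mu,z_\nu).$$

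Hence $\Omega(\mu,\nu)\le2P\,\omega(\mu,\nu)$, and so

$$U_\mu V_\nu\,\Omega(\mu,\nu)^\delta\le2\,\omega(\mu,\nu)^\delta.$$

Locality now bounds $[UF'V]_\delta$ and $[VFU]_\delta$. The claim follows from (2) and (3).

*Step 2: interpolation.* Let $R\ge1$. If $\mu\ne\nu$ and $\Omega(\mu,\nu)\le R$, then $z_\mu,z_\nu\in[1/R,R]$ and $\operatorname{dist}(x_\mu,x_\nu)\le Rh$. By (W), each row and each column contains at most $CR^{2d+1}$ such entries.

The space $X$ is $\ell^p$ with weight $2^{|\mu|t_0}$, where $t_0=t+d/2-d/p$. Across these entries the weight changes by a factor of at most $R^{2|t_0|}$. Every entry of $M$ is bounded by its $\ell^2$ operator norm $\|M\|_2$. Applying Schur's test to the entries with $\Omega\le R$ gives

$$[M]_0\le CR^D\|M\|_2+R^{-\delta}[M]_\delta,\qquad D=2d+1+2|t_0|.$$

Put $\vartheta=\delta/(D+\delta)\in(0,1)$. If $\|M\|_2\le B_0\le B_1$ and $[M]_\delta\le B_1$, the choice $R=(B_1/B_0)^{1/(D+\delta)}$ gives

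$$[M]_0\le CB_1^{1-\vartheta}B_0^\vartheta.\tag{4}$$

*Step 3: inversion.* Let $W=I-g^{-2}ST$ and $q=1-g^{-4}\in(0,1)$. We have

$$W=S^{1/2}\big(I-g^{-2}S^{1/2}TS^{1/2}\big)S^{-1/2},$$

and the middle factor lies between $0$ and $q$. Therefore $\|W^l\|_2\le gq^l$ for all $l$.

Put $Y_i=\max\big(g,\ q^{-2^i}[W^{2^i}]_\delta\big)$. Step 1 gives $Y_0\le C$. Apply (2) and (4) with $M=M'=W^{2^i}$, $B_0=gq^{2^i}$ and $B_1=Y_iq^{2^i}$. This yields

$$Y_{i+1}\le CY_i^{2-\vartheta}.$$

Thus $\log Y_i\le C(2-\vartheta)^i$, and

$$\log[W^{2^i}]_0\le C(2-\vartheta)^i-2^i\log(1/q)\longrightarrow-\infty .$$

So there is an $l$, independent of $h$, with $[W^l]_0\le\frac12$. The series

$$T^{-1}=g^{-2}\,(I+W+\dots+W^{l-1})\sum_{i\ge0}W^{li}\,S$$

converges both in the $\ell^2$ operator norm and in $[\,\cdot\,]_0$. Hence $[T^{-1}]_0\le C$, and the bound for $M_h$ follows from (1). ∎

**Observation (the case $p=2$):** On $H^0$, the bound for $M_h$ follows from $g^{-1}\le T\le g$.

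Now let $G^{\pm1}$ be bounded on $H^t$ with $t\ne0$. By symmetry they are bounded on $H^{-t}$, so their blocks between levels $j$ and $j'$ have norm $\lesssim2^{-|t||j-j'|}$. Repeat the proof with levels as indices, all distances equal to zero, and block norms in place of absolute values. It bounds $M_h$ on $H^{t'}$ for $|t'|<|t|$. This suffices for Theorem 1, since conditions i) and ii) are open in $t$.

## PROOFS - RATES OF CONVERGENCE

- **Lemma 5:** Assume (A0), (A1) and (R). For $h\le1$,
  $$\big(\mathbb E\|m_n-\mathbb Em_n\|_{r,p}^2\big)^{1/2}\asymp n^{-1/2}\Sigma(h).$$
  If $r<s-d/2$, the same holds for $u-m_n$, where $u$ is a posterior draw.

**Proof.** After applying $C_0^{-1/2}$, the two Gaussian elements have covariances

$$n^{-1}(Q+2\lambda+\lambda^2Q^{-1})^{-1}\qquad\text{and}\qquad n^{-1}(Q+\lambda)^{-1}.$$

As quadratic forms, $Q\asymp N^{-2k}$, and inversion reverses the order of positive forms. Hence the covariances are comparable, from above and below, to $(n\lambda)^{-1}U^2V^2$ and $(n\lambda)^{-1}V^2$.

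Increasing the covariance of a centred Gaussian vector amounts to adding an independent centred vector. By Jensen's inequality, this increases the second moment of every norm. So on each level we may compare with independent coordinates.

A standard Gaussian vector of dimension $\asymp2^{jd}$ has root mean square $\ell^p$ norm $\asymp2^{jd/p}l_j$. Here $l_j=\sqrt{1+j}$ if $p=\infty$, and $l_j=1$ otherwise. Since $\rho+d/2=r_*-k$, the first quantity in the lemma lies, up to constants, between $\max_jE_j$ and $\sum_jE_j$, where

$$E_j=n^{-1/2}\,2^{jr_*}\min(1,z_j^{-2k})\,l_j.$$

If $0<r_*<2k$, both are of the order of the term with $z_j\asymp1$. If $r_*<0$, both are of the order of $E_0$. In either case this is $n^{-1/2}\Sigma(h)$.

For $u-m_n$, replace $z_j^{-2k}$ by $z_j^{-k}$. The condition becomes $r_*<k$, that is, $r<s-d/2$. ∎

**Proof of Theorem 1.**

*Upper bound for the bias.* A diagonal matrix with entry $\Phi_j\geq0$ on level $j$ maps $B^{\sigma_1}_{p,\infty}$ to $B^{\sigma_2}_{p,1}$ with norm at most $\sum_j\Phi_j2^{j(\sigma_2-\sigma_1)}$. We have

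$$V_j^2\le\min(1,z_j^{2k}),\qquad U_jV_j\le\min(z_j^k,z_j^{-k}).$$

Case i) means $t-k<\rho<\sigma<t+k$. Case ii) means $\rho<t-k$ and $\sigma>t+k$. Summing geometric series gives the following bounds, up to constants.

| Operator | Case i) | Case ii) |
|---|---|---|
| $V^2:B^\sigma_{p,\infty}\to B^\rho_{p,1}$ | $h^{\sigma-\rho}$ | $h^{2k}$ |
| $UV:B^\sigma_{p,\infty}\to B^t_{p,1}$ | $h^{\sigma-t}$ | $h^k$ |
| $UV:B^t_{p,\infty}\to B^\rho_{p,1}$ | $h^{t-\rho}$ | $h^k$ |

By Proposition 4, or the Observation after it when $p=2$, the matrix $M_h$ is uniformly bounded on $B^t_p$. So (1) gives

$$\|\Gamma_hv^\dagger\|_{B^\rho_{p,1}}\lesssim h^b\,\|v^\dagger\|_{B^\sigma_{p,\infty}}.\tag{5}$$

*Lower bound for the bias.* This step uses only (A0) and (A1). By (1), $\Gamma_h\ge g^{-1}V^2$ for every $h>0$. Take $v^\dagger$ to be a multiple of one $\psi_\mu$ of level $j$, and consider the $\mu$-th coefficient of $\Gamma_hv^\dagger$. This shows that the maximal bias is $\gtrsim2^{-j(\gamma-r)}V_j^2$.

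The choice $j=0$ gives $\min(1,h^{2k})$. For $h\le1$, the choice $z_j\in[1,2)$ gives $h^{\gamma-r}$.

*The risk.* By Jensen's inequality and the symmetry of the noise, the root mean square error is at least the norm of the bias, and at least the fluctuation in Lemma 5. It is at most their sum. This proves the bounds for $\mathcal R$.

We also have $\overline{\mathcal R}\geq\mathcal R$, and the second part of Lemma 5 bounds the difference. Finally, $h^b$ increases and $\Sigma(h)$ does not increase with $h$. Balancing the two terms gives $\varepsilon_n$ and $\tau_n$.

*The minimax bound.* This is the standard argument [17, Ch. 2]. By (A1), the Kullback–Leibler divergence between the laws of the data under $u$ and $u'$ is $\lesssim n\|u-u'\|_{H^{-a}}^2$.

If $r_*<0$, test $0$ against $cn^{-1/2}\psi_\mu$ with $|\mu|=0$. If $r_*>0$, choose $j$ with $2^{-j(2\gamma+2a+d)}\asymp L_n/n$, and put $\alpha_j=c\,2^{-j(\gamma+d/2)}$ with $c$ small.

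- For $p<\infty$, apply Assouad's lemma to the functions $\sum_{|\mu|=j}\pm\alpha_j\psi_\mu$. Neighbours have divergence $\lesssim c^2$, and $\|u\|_{r,p}\gtrsim2^{j(r-d/2)}\|u_{(j)}\|_{\ell^1}$.
- For $p=\infty$, apply Fano's lemma to the $\asymp2^{jd}$ functions $\alpha_j\psi_\mu$, $|\mu|=j$. Their divergences are $\lesssim c^2j$.

All these functions lie in the unit ball. Both lemmas give risk $\gtrsim2^{j(r+d/2)}\alpha_j\asymp\varepsilon_n$. ∎

The next lemma uses the conjugation method of Combes and Thomas [18].

- **Lemma 6:** If a matrix $M$ is local from $\mathcal C^{\sigma_1}$ to $\mathcal C^{\sigma_2}$ and is an isomorphism between them, then its inverse is a local matrix.

**Proof.** Multiplying by powers of $N$, we may assume that both spaces are $\ell^\infty$. Then $M$ is the adjoint of an operator on $\ell^1$. Hence so is $M^{-1}$, which is therefore a matrix.

Let $\varepsilon$ be a locality exponent for $M$. Fix $\mu_0$, $R\geq1$ and $0<\delta\le\varepsilon$. Let $w$ be the diagonal matrix with entries $w_\nu=\min(\omega(\mu_0,\nu)^\delta,R)$. By submultiplicativity and concavity,

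$$|w_\nu/w_\mu-1|\le\omega(\mu,\nu)^\delta-1\le(\delta/\varepsilon)\,\omega(\mu,\nu)^\varepsilon.$$

So $\|w^{-1}Mw-M\|\le C\delta$. For small $\delta$, independent of $\mu_0$ and $R$, it follows that $\|w^{-1}M^{-1}w\|\le2\|M^{-1}\|$. Reading off row $\mu_0$ and letting $R\to\infty$, we obtain

$$\sum_\nu|(M^{-1})_{\mu_0\nu}|\,\omega(\mu_0,\nu)^\delta\le2\|M^{-1}\|.\qquad∎$$

**Proof of Theorem 2.** Lemma 6 gives a) ⇒ b). By (1),

$$\Gamma_h=\lambda\,N^k\,UT^{-1}U\,N^k.$$

So Proposition 4 and (A0) give b) ⇒ c).

Assume c), and apply it to $u^\dagger=C_0^{1/2}N^{-k}v$ with $v$ finitely supported. This shows that the weighted absolute row sums of $UT^{-1}U$, which give its norm on $\mathcal C^t$, are bounded uniformly in $h$. As $h\to0$, we have $U\to I$ and $T\to G$ strongly on $\ell^2$, with $\|T^{-1}\|_2\le g$. Hence $UT^{-1}U\to G^{-1}$ entrywise, and Fatou's lemma gives a). ∎

**Proof of Theorem 3.** For i), use (5) with $p=2$, $t=0$, and $\rho+\delta_p$ in place of $\rho$. Combine it with Lemma 5 and the embeddings $B^\sigma_{p,\infty}\subset B^\sigma_{2,\infty}$ and $B^{\rho+\delta_p}_{2,1}\subset B^\rho_{p,1}$.

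For ii), we use the fact that a matrix with bounded row and column sums can have a larger spectrum on $\ell^\infty$ than on $\ell^2$. Tessera [19] used this phenomenon on the free group. We need a quantitative finite version.

*The operator.* On level $j$, choose disjoint sets of indices of sizes $1,2,4,\dots,2^L$, with $L$ maximal. Then $2^L\asymp2^{jd}$. Let $e_0,\dots,e_L$ be their $\ell^2$-normalized indicator vectors, and put

$$J_j=\tfrac12\sum_{i<L}\big(e_ie_{i+1}^{\mathsf T}+e_{i+1}e_i^{\mathsf T}\big).$$

Its row and column sums are at most $(\sqrt2+1/\sqrt2)/2<2$. So it has norm at most $2$ on every $\ell^{p'}$. For a large constant $c$, set

$$G=\bigoplus_j\exp(cJ_j),\qquad K=G^{1/2}N^{-k}C_0^{-1/2}.$$

Every real power of $G$ is bounded on every Besov space. Hence $K$ has the stated mapping properties, and its normalized information operator is $G$.

*The bias.* Given $h\le1$, choose $j$ with $z_j\in[1,2)$, and put $\theta=z_j^{-2k}\in(4^{-k},1]$. The matrix $\Gamma_h$ is block diagonal, and its $j$-th block is $(I+\theta e^{cJ_j})^{-1}$.

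Let $\chi=(\mathrm i\pi-\log\theta)/c$. Then $\theta e^{c\chi}=-1$ and $|\chi|\le(\pi+2k)/c$. Therefore

$$I+\theta e^{cJ_j}=-\Big(\int_0^ce^{x(J_j-\chi)}\,dx\Big)(J_j-\chi).$$

The integral is bounded on $\ell^p$, uniformly in $j$ and $\theta$.

Define $\varphi_{-1}=0$, $\varphi_0=1$ and $\varphi_{i+1}=2\chi\varphi_i-\varphi_{i-1}$. The transfer matrix of this recursion is a rotation plus a matrix of norm $2|\chi|$, so $|\varphi_i|\le(1+2|\chi|)^i$. The vector $\varphi=\sum_{i=0}^L\varphi_ie_i$ satisfies

$$\|\varphi\|_{\ell^p}\ge1,\qquad (J_j-\chi)\varphi=-\tfrac12\varphi_{L+1}e_L,\qquad \|e_L\|_{\ell^p}=2^{-L(1/2-1/p)}.$$

Complexification changes an operator norm by a factor of at most $2$. Hence

$$\big\|(I+\theta e^{cJ_j})^{-1}\big\|_{\ell^p\to\ell^p}\gtrsim2^{L(1/2-1/p)}(1+2|\chi|)^{-L}\gtrsim h^{-\delta_p+\eta},$$

provided that $c$ is so large that $d\log_2\big(1+2(\pi+2k)/c\big)\le\eta$.

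Taking $v^\dagger$ supported on level $j$ gives a maximal bias $\gtrsim h^{\gamma-r-\delta_p+\eta}$. Lemma 5 supplies the second term. The bound for $h>1$ was obtained in the proof of Theorem 1 from (A0) and (A1) alone. ∎

## EXAMPLES

We use two standard almost diagonal estimates [13, 20], both valid for every $L>0$. If $P$ is a pseudodifferential operator of class $S^m_{1,0}$, then

$$|\langle P\psi_\nu,\psi_\mu\rangle|\lesssim2^{m|\nu|}\,\omega(\mu,\nu)^{-L}.\tag{6}$$

If $f\in\mathcal C^\kappa$, with $\kappa>0$ not an integer, then

$$|\langle f\psi_\nu,\psi_\mu\rangle|\lesssim2^{-||\mu|-|\nu||(d/2+\kappa)}\big(1+2^{\min(|\mu|,|\nu|)}\operatorname{dist}(x_\mu,x_\nu)\big)^{-L}.\tag{7}$$

Summing over rows with (W) shows that $P$ is local from $\mathcal C^{t+m}$ to $\mathcal C^t$ for all $t$. It also shows that multiplication by $f$ is local on $\mathcal C^t$ for $|t|<\kappa$.

A symmetric matrix that is local on $\mathcal C^t$ and on $\mathcal C^{-t}$ is local on $B^t_p$ for every $p$. Indeed, transposition gives the case $p=1$, and interpolation of weighted $\ell^p$ spaces gives the rest.

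- **Elliptic pseudodifferential problems.** Suppose that $(K^*K)^{\pm1}$ and $C_0^{\pm1/2}$ are pseudodifferential operators of orders $\mp2a$ and $\mp s$, with $s>d/2$ and $s+a>0$. Then (A0) and (A1) hold. Applying (6) to $Q^{\pm1}$ gives (A2) for all $p$ and $t$. So Theorem 1 gives the exact order of the risk for all parameters in (R) with $\gamma-r\ne2k$.

- **An elliptic PDE with limited smoothness.** Let $0<\kappa<1$, and let $f\in\mathcal C^{1+\kappa}$ and $q,w\in\mathcal C^\kappa$ be strictly positive. Take
  $$\mathcal Au=-\operatorname{div}(f\nabla u)+qu,\qquad \ell=1,\qquad C_1u=wu,\qquad C_0=(I-\Delta)^{-s},\quad s>d/2.$$
  Then (A1) holds with $a=2$, and (A2) holds for all $p$ and $|t|<\kappa$.

**Proof for the second example.** Since $f$ is Lipschitz, $\mathcal A:H^2\to L^2$ is an isomorphism. Duality gives (A1).

Let $|t|<\kappa$. By (6) and (7), $\mathcal A$ is local from $\mathcal C^{t+2}$ to $\mathcal C^t$, and from $\mathcal C^t$ to $\mathcal C^{t-2}$. The two identities

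$$\mathcal Au=f(I-\Delta)u-\nabla f\cdot\nabla u+(q-f)u,$$

$$\mathcal Au=(I-\Delta)(fu)+\operatorname{div}(u\nabla f)+(q-f)u$$

express these two maps, respectively, as an isomorphism plus a compact operator.

Suppose that $u\in\mathcal C^t$ and $\mathcal Au=0$. The second identity gives $u\in\mathcal C^{t+1}$, so $u\in\mathcal C^{t'}$ for some $t'\in(0,\kappa)$. A second application gives $u\in\mathcal C^{1+t'}\subset H^1$, and coercivity gives $u=0$.

Both maps are therefore isomorphisms. Since $\mathcal C^{t+2}\subset H^1$, uniqueness shows that their inverses have the same matrix as the $L^2$ inverse of $\mathcal A$. By Lemma 6, both inverses are local. Thus

$$G=N^kC_0^{1/2}\mathcal A^{-1}w^{-1}\mathcal A^{-1}C_0^{1/2}N^k,\qquad G^{-1}=N^{-k}C_0^{-1/2}\mathcal A\,w\,\mathcal A\,C_0^{-1/2}N^{-k}$$

are products of local matrices, and so are local on $\mathcal C^t$. The same holds for $-t$, which gives (A2) for all $p$. ∎

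**Observation:** In this example, with $\tau=\tau_n$, the posterior recovers a source $u^\dagger\in\mathcal C^\gamma$ in the uniform norm at the minimax rate $(\log n/n)^{\gamma/(2\gamma+4+d)}$ for every $0<\gamma<2s+2+\kappa$. The prior depends on none of the coefficients $f,q,w$.
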